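# Lattice-Based Graded Logic: Eliminating Negation when the Scales Are Few

Claude

*Autonomous unpublished manuscript*

## Abstract

When certainty grades come from k incomparable scales, the best grade of a conclusion is a combination of meets and joins whose normal form may have n^Ω(k) terms, n being the number of basic grades. We show that a Boolean test for a grade, which may use negation freely, can be translated into meets and joins alone. Circuits grow by a factor (log n + 2)^k, after a polynomial preprocessing. Formulas grow by a factor n^O(1) (log n)^O(k), with absolute constants. Both costs are polynomial for k = O(log n / log log n), and no translation that treats the test as a black box does better than Ω(log(n/k))^k on k scales of equal length. Tests with short soundness proofs yield short derivations in graded logic. The results also extend Berkowitz's theorem on negation to all monotone Boolean functions with few blocks of symmetric variables.

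## 1. INTRODUCTION

Graded logic [Chatalic & Froidevaux 1992] lets each expert use a private scale of certainty. Premises used together contribute the meet of their grades, and alternative arguments contribute the join. With one scale, the best grade of a conclusion is found by binary search with any classical prover. With several, it is an element of a free distributive lattice, and one may wonder whether it can be written down at all.

Two obstacles appear. First, listing the optimal trade-offs between k scales takes n^Ω(k) terms. Second, a fast prover need not help. It may use subtraction and negation, whereas grades admit only meets and joins. When all grades are incomparable, this difference can be exponential [Tardos 1988].

This paper shows that both obstacles disappear when the scales are few, however long they are. The relevant parameter is the *width* k of the order on the n basic grades. Suppose that a Boolean circuit or formula decides, for each choice of trusted grades, whether the conclusion follows. We turn it into a lattice program or expression for the best grade, at a cost of the form k^O(k) n^O(1). The exponent of n does not depend on k.

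For expressions, the difficulty is that the test must be used only once along each branch. We achieve this by comparing sums of digits, and by repairing afterwards the errors that these comparisons conceal.

Section 2 sets up the framework. Section 3 gives the two translations and a lower bound for black-box translations. Section 4 applies them to grades, derivations and symmetric Boolean functions. Section 5 discusses earlier work.

## 2. THE FRAMEWORK

Logarithms are in base 2, and all constants hidden by O(·) are absolute.

### 2.1 GRADES AND CUTS

Let Γ₀ be a finite partially ordered set with a greatest element ⊤ and n ≥ 1 other elements. Let k be the largest size of an antichain, and put

b = ⌈log(n+1)⌉, q = min(k, b).

Let Γ be the distributive lattice generated by Γ₀, with a new least element ⊥. The elements of Γ₀ are *generators* and those of Γ are *grades*.

A *cut* is an upward closed set U ⊆ Γ₀ containing ⊤. It *accepts* the generators it contains. Acceptance extends to Γ by reading ∧ as "and", ∨ as "or", and ⊥ as "false". By Birkhoff's representation, γ ≼ δ iff every cut accepting γ accepts δ. Grades thus correspond exactly to monotone Boolean functions of cuts.

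**DEFINITIONS:**

- An *expression* is a tree built from generators, ⊥, ∧ and ∨. Its size is its number of leaves.
- A *program* is an expression whose subexpressions may be shared. Its size is its number of operations.
- A *test* for γ is a Boolean formula or circuit, with negation allowed, in variables u_α (α ∈ Γ₀). On the characteristic vector of a cut, it must tell whether that cut accepts γ.

### 2.2 BEST GRADES

The formula [γ]A says that A has certainty at least γ. The system Σ_Γ of [Chatalic & Froidevaux 1992] provides, among other things:

- classical logic, axiom K for each [γ], and necessitation for [⊤];
- the axiom ([γ]A ∧ [δ]A) → [γ∨δ]A;
- weakening, [γ]A → [δ]A for δ ≼ γ.

Weakening takes a constant number of lines when γ and δ are generators, or when δ is a meet with γ as one of its two arguments.

A *base* S is a finite set of formulas [α_r]A_r, with α_r ∈ Γ₀ and A_r propositional. As in the original system, the reserved atom p₀ is not used to express knowledge. For a cut U, put S_U = {A_r : α_r ∈ U}. For a propositional A, let best(S,A) be the grade accepted by exactly those U for which S_U entails A.

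**PROPOSITION 1:** *For γ ≠ ⊥, S ⊢ [γ]A iff γ ≼ best(S,A).*

PROOF: If S_U entails A, weakening and K give S ⊢ [⋀U]A. Taking the join over all such U and weakening gives one direction.

Conversely, suppose that U accepts γ and that some valuation satisfies S_U but not A. Take this valuation as the only world. Let it be accessible from itself for exactly the grades that U accepts. This interpretation satisfies S and falsifies [γ]A, and Σ_Γ is sound for it. ∎

**Example 1:** Take k unrelated scales ⊤ = g_{i,0} ≻ g_{i,1} ≻ … ≻ g_{i,m−1}. Consider [⊤]r_{0,0} and all the rules [g_{i,a}](r_{i−1,e} → r_{i,e+a}) with 0 ≤ e ≤ km. The cut that trusts scale i down to level x_i entails r_{k,e} iff x₁+…+x_k ≥ e. For some e there are at least m^{k−1}/k minimal such cuts, and the disjunctive normal form of the best grade has that many terms.

### 2.3 TEMPLATES

In this subsection and in Section 3, k and b are arbitrary positive integers, q = min(k,b) and m = 2^b. Let Q = {0,…,m−1}^k, ordered coordinatewise.

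The *thresholds* are the predicates t_{i,a}(x) = [x_i ≥ a]. We write code(x) for the kb binary digits of x followed by their negations. Distinct codes are incomparable.

Let f: Q → {0,1} be nondecreasing. An *extension* of f is a monotone Boolean function F of 2kb arguments such that F(code(x)) = f(x). Any circuit or formula computing f from the binary digits gives an extension, by pushing negations to the inputs. This at most doubles a circuit and does not enlarge a formula.

**DEFINITION:** A *template* is a circuit made of thresholds, constants, binary gates ∧ and ∨, and *calls*, which are gates with 2kb arguments. It must compute f whenever f is nondecreasing and all calls are interpreted as an extension F of f.

A template depends only on k and b. It is thus a black-box method for eliminating negation.

A circuit *separates* a pair (X,Y) of subsets of Q if it is 1 on X and 0 on Y. It *tracks* a predicate π on (X,Y) if it separates (X∩π, Y∖π). Equivalently, it is at least π on X and at most π on Y. The following is immediate from monotonicity.

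**LEMMA 2:** *Let Φ be a monotone Boolean function. If E₁,…,E_r track π₁,…,π_r on (X,Y), then Φ(E₁,…,E_r) tracks Φ(π₁,…,π_r). In particular, it separates (X,Y) if Φ(π₁,…,π_r) does.*

## 3. ELIMINATING NEGATION

In both constructions, true points are rounded upwards and false points downwards. This preserves the value of f.

### 3.1 PROGRAMS

**THEOREM 3:** *There is a template with (b+1)^k calls and at most 2km(b+1)^k other gates.*

PROOF: Number the bits of each coordinate from 0, the least significant, to b−1. For ℓ ∈ {0,…,b}^k, define ρ_ℓ: Q → Q as follows. In each coordinate with ℓ_i > 0, set bit ℓ_i−1 to 1 and all lower bits to 0. Leave the remaining bits unchanged, and call them *free*. Put

X_ℓ = {x : f(x) = 1, and bit ℓ_i−1 of x_i is 0 whenever ℓ_i > 0},

Y_ℓ = {y : f(y) = 0, and bit ℓ_i−1 of y_i is 1 whenever ℓ_i > 0}.

Then ρ_ℓ(x) ≥ x on X_ℓ and ρ_ℓ(y) ≤ y on Y_ℓ. Hence F(code(ρ_ℓ(·))) separates (X_ℓ,Y_ℓ).

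By downward induction on ℓ₁+…+ℓ_k, we build a gate G_ℓ separating (X_ℓ,Y_ℓ). By Lemma 2, it suffices to track every free bit and its negation on this pair. The other entries of code(ρ_ℓ(·)) are constants, and G_ℓ is one call applied to all these gates and constants.

*Negated bits.* Let j ≥ ℓ_i, and obtain ℓ′ from ℓ by replacing ℓ_i with j+1. The gate N_{i,j} = G_{ℓ′} is already available. A point of X_ℓ whose bit j in coordinate i is 0 belongs to X_{ℓ′}. A point of Y_ℓ where that bit is 1 belongs to Y_{ℓ′}. So N_{i,j} tracks the negation of this bit.

*Positive bits.* For ℓ_i ≤ j < b and 1 ≤ a < 2^{j+1}, we build R_{i,j}(a) tracking [x_i mod 2^{j+1} ≥ a]. Put

R_{i,b−1}(a) = t_{i,a},

R_{i,j−1}(a) = R_{i,j}(2^j+a) ∨ (R_{i,j}(a) ∧ N_{i,j}).  (1)

The predicates being tracked satisfy the same identity, as one sees by considering the two values of bit j. So Lemma 2 applies. Finally, R_{i,j}(2^j) tracks bit j.

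For each ℓ and i, recursion (1) uses fewer than 2m gates. The gate G_{(0,…,0)} computes f. ∎

### 3.2 EXPRESSIONS

In the preceding template, calls are nested up to kb times, so it cannot be unfolded into a small tree. The next construction has no nesting.

**THEOREM 4:** *There is a template that is a tree, in which every branch contains at most one call and at most Δ = O(b + k log(q+1)) binary gates.*

PROOF: We build the tree from its root, in the manner of [Karchmer & Wigderson 1990]. Each node has a pair (X,Y) that its subtree must separate. The root has (f⁻¹(1), f⁻¹(0)). We write x for an arbitrary member of the current X, and y for an arbitrary member of the current Y. Either set may be empty. The shape of the tree will not depend on f.

Put d = ⌈log(q+1)⌉, D = 2^d and h = ⌈b/d⌉. Write the coordinates in base D, and let x_{i,j} be the digit of x_i of weight D^j, for 0 ≤ j < h. We call j its *level*. Digit values are always taken in the range of their level, which may be smaller at the top level. We use two kinds of moves.

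*Announcing.* Split X into parts X_c and Y into parts Y_{c′}. If each E_{c,c′} separates (X_c,Y_{c′}), then ⋁_c ⋀_{c′} E_{c,c′} separates (X,Y). In this way we may fix the value, on x and on y, of a digit or of a sum of at most q digits. The cost in depth is O(d).

*Counting.* Let I be a set of at most q coordinates. Suppose that Σ_{i∈I} x_{i,j} = σ throughout X and Σ_{i∈I} y_{i,j} = σ′ throughout Y, with σ ≠ σ′. At a cost O(d), we may pass to a node with a fixed i ∈ I and a fixed digit c ≥ 1 such that

- x_{i,j} ≥ c > y_{i,j}, if σ > σ′;
- x_{i,j} < c ≤ y_{i,j}, if σ < σ′.

In the first case, the sum is the number of true predicates [x_{i,j} ≥ c], of which there are at most qD. The function "at least σ of them hold" separates (X,Y). It has a monotone formula of depth O(log(qD)) [Ajtai & al. 1983]. Apply Lemma 2 to this formula; any constant leaves are kept as they are. In the second case, use the predicates [x_{i,j} < c].

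The construction has three phases.

**Descent.** Partition the coordinates into ⌈k/q⌉ groups of size at most q, and treat the groups in turn. For each one, start with I equal to the group and j = h−1. Announce the sums σ and σ′ of the digits of level j over I.

- If σ = σ′, record I_j = I and proceed to level j−1. After level 0, proceed to the next group.
- If σ < σ′, counting gives i and c with x_{i,j} < c ≤ y_{i,j}. Declare i *settled at* (j,c), remove it from I, and announce the sums again at the same level.
- If σ > σ′, counting gives i and c with x_{i,j} ≥ c > y_{i,j}. Abandon the descent and start the climb, described below, at (i, j, cD^j).

Within each group, the recorded sets satisfy I_j ⊆ I_{j+1}. The digits of level j have the same fixed sum over I_j on X and on Y. The individual digits need not agree.

**Call.** Suppose that the descent is completed for all groups. Define ρ: Q → Q as follows. In each coordinate settled at (j,c), replace digit j by c and all lower digits by 0. Then ρ(x) ≥ x on X and ρ(y) ≤ y on Y. So F(code(ρ(·))) separates (X,Y).

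Place a call here. By Lemma 2, it remains to track each entry of code(ρ(·)). Overwritten entries are constants. Any other entry is a bit, or a negated bit, of a digit (i,j) with i ∈ I_j. Restrict X to the points where this entry is true and Y to those where it is false. Announce c = x_{i,j} among the digits making the entry true, and c′ = y_{i,j} among the others. Thus c ≠ c′.

If c > c′, start the climb at (i, j, cD^j). If c < c′, perform the following *exchange at* (i,j).

The sums over I_j agree, so the sum over I_j∖{i} is larger on X than on Y. Counting gives i′ ∈ I_j and c″ with x_{i′,j} ≥ c″ > y_{i′,j}. Climb from (i′, j, c″D^j).

**Climb.** A state (i,j,a) of the climb satisfies

x_i mod D^{j+1} ≥ a > y_i mod D^{j+1}, and i ∈ I_{j′} for all j′ > j.  (2)

Each of the starting states above satisfies (2), because the sets I_j are nested.

If j = h−1, the threshold t_{i,a} separates (X,Y), and we make it a leaf. Otherwise, announce c = x_{i,j+1} and c′ = y_{i,j+1}.

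- If c ≥ c′, move to (i, j+1, cD^{j+1}+a).
- If c < c′, perform the exchange at (i, j+1). This is possible since i ∈ I_{j+1}.

In both cases (2) is preserved and the level increases by one.

**Depth.** Each round of the descent, except possibly the last, settles a coordinate or completes a level of a group. The climb has at most h rounds. Every round costs O(d), so

Δ = O(d(k + h⌈k/q⌉)).

Now dh ≤ b+d and ⌈k/q⌉ ≤ k. Moreover b⌈k/q⌉ ≤ b+k, whether q = k or q = b. Hence Δ = O(b+kd). ∎

If F has a formula with L leaves and depth H, substituting it in this template gives a monotone formula with at most 2^Δ L leaves and depth at most H+Δ. Both templates can be constructed in time polynomial in the stated bounds on their sizes.

### 3.3 THE NUMBER OF CALLS CANNOT BE REDUCED

**THEOREM 5:** *For m ≥ 4, every template has at least ((ln m − 1)/π)^k calls.*

PROOF: For x,y ∈ Q, define two monotone functions:

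- F_x(u) = 1 iff u ≥ code(z) for some z ≥ x;
- F^y(u) = 0 iff u ≤ code(z) for some z ≤ y.

They are extensions of z ↦ [z ≥ x] and of z ↦ [z ≰ y] respectively. The *lower run* of the template on x uses F_x and outputs 1. The *upper run* on y uses F^y and outputs 0.

Suppose that x ≤ y. Consider the first gate, in topological order, that is 1 in the lower run and 0 in the upper run. It is neither a constant nor a threshold. Nor is it a gate ∧ or ∨, since one of its arguments would have the same property. It is therefore a call G, and its argument vectors u and v in the two runs satisfy u ≤ v. For some z ≥ x and z′ ≤ y we get

code(z) ≤ u ≤ v ≤ code(z′).

So z = z′ and u = v = code(z).

Let X_{G,z} be the set of x ≤ z whose lower run presents code(z) to G. Let Y_{G,z} be the set of y ≥ z whose upper run does so. We have shown that the rectangles X_{G,z} × Y_{G,z} cover all pairs x ≤ y. For fixed G, the sets X_{G,z} are pairwise disjoint, and so are the sets Y_{G,z}.

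Give a pair x ≤ y the weight ∏_i 1/(y_i−x_i+1). The total weight is

(Σ_{e=1}^{m} (m+1−e)/e)^k ≥ m^k (ln m − 1)^k.

By Hilbert's inequality, the matrix (1/(r+s+1))_{r,s≥0} has operator norm at most π. Its k-th tensor power therefore has norm at most π^k. Since y_i−x_i = (z_i−x_i)+(y_i−z_i), the rectangle indexed by (G,z) has weight at most

π^k (|X_{G,z}| |Y_{G,z}|)^{1/2}.

By the Cauchy–Schwarz inequality, the rectangles of one call have total weight at most π^k m^k. The bound follows. ∎

The number of calls in Theorem 3 is thus optimal up to a factor 2^O(k).

For large m, the depth in Theorem 4 is also optimal up to a constant factor, among templates of that shape. Such a tree has at most 2^Δ calls, so Δ = Ω(k log b). It has at most 2kb·2^Δ leaves and must contain all k(m−1) nonconstant thresholds, so Δ = Ω(b).

## 4. CONSEQUENCES

We return to the parameters n, k, b and q of Section 2.1.

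### 4.1 FROM TESTS TO GRADES

**THEOREM 6:** *Let γ be a grade.*

*(i) If γ has a test circuit with s gates, it has a program of size O((b+1)^k (s + nkb)).*

*(ii) If γ has a test formula with L leaves, it has an expression of size L·(n+1)^O(1) (q+1)^O(k).*

PROOF: By Dilworth's theorem, Γ₀∖{⊤} is a union of k chains. List chain i in decreasing order as g_{i,1},…,g_{i,m−1}, repeating its last element as needed. Put g_{i,0} = ⊤. For x ∈ Q, define the cut

U(x) = {α : g_{i,x_i} ≼ α for some i}.

Let f(x) = 1 iff U(x) accepts γ. This function is nondecreasing.

The condition α ∈ U(x) is a disjunction of at most k thresholds. It therefore has a formula with at most kb leaves in the bits of x. Substituting these formulas in the test gives an extension F of f, with O(s+nkb) gates or at most Lkb leaves. Insert F in the template of Theorem 3 or Theorem 4. Then replace t_{i,a} by g_{i,a}, and the constants by ⊤ and ⊥.

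Given a cut U, let x_i be the largest a with g_{i,a} ∈ U. Then U(x) = U, and t_{i,a}(x) = 1 iff g_{i,a} ∈ U. The result is thus accepted by the same cuts as γ. The size bounds follow from m ≤ 2n. ∎

Since (b+1)^k ≤ k!·e^{b+1}, both factors have the form (k+1)^O(k) (n+1)^O(1). Both are polynomial when k = O(log n / log log n).

**Example 2:** Attach to the levels of k unrelated scales nondecreasing probabilities p_{i,0} ≤ p_{i,1} ≤ …, each written with β bits. Take k independent events with probabilities p_{i,x_i}, and any monotone condition on these events. Accept the cut x if the condition has probability at least a given threshold.

This probability is a sum of at most 2^k products. Iterated sums and products have formulas of polynomial size [Beame & al. 1986]. By Theorem 6(ii), this numerical rule is *exactly* a lattice expression of size (nβ+1)^O(1) (k+1)^O(k).

Theorem 6 also limits what can be proved about best grades. For propositional bases, the test is a coNP problem. So a superpolynomial lower bound on programs for best grades, at width O(log n / log log n), would imply that NP has no circuits of polynomial size.

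### 4.2 DERIVATIONS

We measure a derivation by the number of its lines, distinct subformulas and distinct grade subexpressions. For classical derivations, this is the extended Frege measure up to a polynomial.

If C is a test for best(S,A), the following formula is a tautology, which we call the *soundness* of C:

( "u is a cut" ∧ C(u) ∧ ⋀_r (u_{α_r} → A_r) ) → A.

**THEOREM 7:** *Suppose that best(S,A) ≠ ⊥ has a test whose soundness has a classical derivation of size t. Then, for a program γ equal to best(S,A), the formula ⋀S → [γ]A has a derivation in Σ_Γ of size (b+1)^k (t+n)^O(1).*

PROOF: Use the program of Theorem 6(i). Let θ_α be the conjunction of the A_r with α ≼ α_r. For a gate G, let γ_G be its grade, with occurrences of ⊥ simplified away. Let ψ_G be the propositional formula obtained from G by replacing each t_{i,a} with θ_{g_{i,a}}.

*Modal part.* From S we derive every [α]θ_α in polynomial size. Going through the gates with γ_G ≠ ⊥, we derive weakening from ⊤ to γ_G, which gives necessitation for [γ_G]. We also derive [γ_G]ψ_G from S.

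Each gate takes a constant number of lines. At a meet, weaken both grades and use K. At a join, weaken both formulas to their disjunction and use the join axiom.

Let G₀ be the output gate. It remains to derive θ_⊤ ∧ ψ_{G₀} → A classically, since necessitation and K then finish the proof.

*Classical part.* Assume θ_⊤ ∧ ¬A. Let y_i be the largest a for which θ_{g_{i,a}} holds. The bits of y are formulas of polynomial size, and t_{i,a}(y) is equivalent to θ_{g_{i,a}}. Facts about a single coordinate of y can be derived by going through its m values.

Let K_ℓ say that bit ℓ_i−1 of y_i is 1 whenever ℓ_i > 0. We derive K_ℓ → ¬ψ_{G_ℓ} by the downward induction of Theorem 3. Under K_ℓ, there are three steps.

1. We have ρ_ℓ(y) ≤ y, so α ∈ U(ρ_ℓ(y)) implies θ_α. Substitute the formulas "α ∈ U(ρ_ℓ(y))" for the u_α in the given soundness derivation. Since A is false, the test rejects this cut.
2. By the induction hypothesis, ψ_{N_{i,j}} implies that bit j of y_i is 0. Following (1), the formula of R_{i,j}(a) implies y_i mod 2^{j+1} ≥ a. So each argument of the call G_ℓ implies the corresponding entry of code(ρ_ℓ(y)).
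3. Propagate these implications through the monotone circuit F, gate by gate. This shows that ψ_{G_ℓ} implies acceptance by the test, contradicting step 1.

Each ℓ adds (t+n)^O(1) lines and subformulas. The case ℓ = (0,…,0) is the required conclusion. ∎

A *parity base* is one in which every A_r is an equation p ⊕ p′ ⊕ p″ = e, with e ∈ {0,1}. Its *degree of inconsistency* is best(S, false). For these bases, width determines exactly when symbolic reasoning has quasi-polynomial cost.

**COROLLARY 8:** *For a class of partially ordered sets Γ₀, the following are equivalent.*

*(i) The width is (log n)^O(1).*

*(ii) The degree of inconsistency of every parity base has a program of quasi-polynomial size in n+|S|.*

*(iii) Whenever this degree γ is not ⊥, the formula ⋀S → [γ]false has a derivation of such a size.*

PROOF: Assume (i). Use a test that looks, by Gaussian elimination, for trusted equations summing to 0 = 1, and then checks the combination it has found. Its soundness follows from the check alone, by adding the equations one at a time. This takes polynomial size, so Theorem 7 gives (iii). A derivation contains a program for its grade, so (iii) implies (ii).

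For (ii) ⇒ (i), we use a theorem of [Göös & al. 2019]. Deciding whether a subset of the 2v³ parity equations on v atoms is inconsistent requires monotone circuits of size 2^{v^Ω(1)}.

Choose v maximal with 2v³ ≤ k, and give these equations distinct grades from an antichain of size k. Consider the cuts consisting of a subset of the antichain together with all generators strictly above some element of the antichain. On these cuts, all generators outside the antichain are constant. Any program for the degree of inconsistency thus gives a monotone circuit for the problem above. It has size 2^{k^Ω(1)}, which forces (i). ∎

### 4.3 SYMMETRIC BLOCKS

A Boolean function of n variables is *k-partite* if its variables split into k blocks, and its value depends only on the number of true variables in each block. Define b and q from n and k as before.

**COROLLARY 9:** *Let φ be monotone and k-partite, with n ≥ 2.*

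*(i) A formula for φ with L leaves and depth H yields a monotone formula with L·n^O(1) (q+1)^O(k) leaves and depth H + O(log n + k log(q+1)).*

*(ii) Whatever the complexity of φ, a secret bit can be shared with perfect privacy according to φ, with shares of n^O(1) (q+1)^O(k) 2^{O(√(kb) log(kb))} bits. This is polynomial for k ≤ log n/(log log n)².*

PROOF: Let f(x) be the value of φ when the first x_i variables of block i are true, or all of them if x_i exceeds the size of the block. Each variable is then a threshold of x, with a formula of at most b leaves in the bits of x. Conversely, each t_{i,a} is a threshold function of block i, with a monotone formula of depth O(log n). Theorem 4 gives (i).

For (ii), put M = kb. We use the following theorem of [Liu & al. 2018]. For any f on M bits, a secret bit can be encoded into random messages μ_{j,0}, μ_{j,1} (1 ≤ j ≤ M) of length 2^{O(√M log M)}, with this property. Given z, the messages μ_{j,z_j} determine the secret if f(z) = 1, and are independent of it otherwise.

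Group the arguments of F into M pairs, each consisting of a bit and its negation. Let F be true when every pair contains a 1, and either some pair contains two 1s or the point so encoded satisfies f. This is an extension of f.

To share a secret according to F, split it as s₁ ⊕ s₂. Split s₁ into M summands and give summand j to both members of pair j. Encode s₂ as above, giving μ_{j,e} to the member of pair j that stands for the value e. In addition, split s₂ independently between the two members of every pair.

Now compose schemes along the tree of Theorem 4, as in [Benaloh & Leichter 1988]. Binary gates do not lengthen the secrets passed downwards. Each branch has at most one call, so the message length is paid only once. ∎

## 5. RELATED WORK

Proposition 1 is the familiar description of symbolic weights by minimal supports. It underlies symbolic possibilistic logic [Benferhat & Prade 2005] and axiom pinpointing [Baader & Peñaloza 2010]. Our translations need no monotone inference procedure to start from, since any test will do. The modal part of Theorem 7 reverses the extraction of monotone circuits from modal proofs in [Hrubeš 2007].

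[Berkowitz 1982] showed that negation gives only a polynomial saving for slice functions, which are nontrivial on a single Hamming weight. Our exchange step uses his observation that, when a sum is fixed, one summand is small exactly when the others are large. The functions treated here satisfy no such restriction on weights. For general monotone functions, negation saves an exponential factor even at small depth; see [Göös & al. 2019] and [Cavalar & al. 2025].

The closest result we know is [Hrubeš & Pudlák 2018]. It simulates k-ary gates in monotone real circuits on b Boolean inputs by binary gates, at a cost O(b^{k−2}). Those binary gates are arbitrary monotone real functions. Theorem 3 has a similar cost, but it uses only ∧ and ∨ and preserves the complexity of the function. Polylogarithmically many lookups in a grid also occur in monotonicity reconstruction [Saks & Seshadhri 2010]. We know of no published counterpart of Theorem 4.

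In Theorem 5, the covers by disjoint rectangles are those studied for equality oracles in [Pitassi & al. 2023]. Hilbert's matrix is the classical tool for such bounds on the order relation [Kwapień & Pełczyński 1970].

For multipartite secret sharing, see [Csirmaz & al. 2021]. Listing the minimal vectors of counts gives shares of size n^O(k). Corollary 9(ii) removes k from the exponent for one-bit secrets, using nonlinear schemes.

## CONCLUSION AND PERSPECTIVES

For k scales, restricting computation to meets and joins costs a factor (k+1)^O(k) (n+1)^O(1) over the best Boolean test. This holds for programs and for expressions, and also for derivations when the test is provably sound.

The lower bound of Theorem 5 concerns black-box translations only. We do not know whether a method that inspects the test could achieve 2^O(k) n^O(1). It would also be useful to extend Theorem 7 to bases with nested modalities, where one source grades the opinions of another.
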